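# Computational Limits of Cascading Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cascading reinforcement learning (RL), introduced by Du, Srikant and Chen (2024), models a recommender that shows at most $m$ out of $N$ items to a user whose state changes with each click. Its algorithms handle the exponentially many lists through an oracle that sorts the items and runs a dynamic program in $O(Nm+N\log N)$ time. We determine how far this oracle can be improved, and whether it can be bypassed by rewriting the problem as an ordinary Markov decision process (MDP).

Our main result concerns ordinary MDPs that have the same optimal value and depend differentiably on the parameters. The smallest one has size $(2^mN)^{\Theta(1)}$ for $m\le N/2$, and $\big(N\binom Nm\big)^{\Theta(1)}$ for $m>N/2$. In contrast, once the items are sorted by attraction probability, one MDP of size $O(N^2m)$ is exact for all rewards. This gives a polynomial-size linear program for cascading MDPs. We also prove that the time complexity of the oracle problem is $\Theta(N\log(2m))$, and that building lists item by item from a subexponential number of states forces linear regret.

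## 1 Introduction

In the cascade model, a user scans a list and clicks the first attractive item. Du et al. (2024) add user states to this model, so that a click determines both a reward and a state transition. The resulting MDP has one action for every list. Nevertheless, they obtain regret and running time polynomial in $N$. Their key tool is the oracle BestPerm, which finds the best list in each Bellman backup.

Their case for a dedicated algorithm rests on a comparison with one encoding of the problem, in which every list is a separate action. Many other encodings are possible. One could choose the items over several steps, add auxiliary states, or introduce random transitions. If some small ordinary MDP captured the problem, classic RL methods might be enough. It is also natural to ask whether BestPerm is as fast as an oracle can be.

We answer both questions with matching upper and lower bounds. The main difficulty is that the list selection problem is easy: a greedy algorithm solves it, and we show that a small linear program does too. A lower bound on MDP size therefore cannot come from NP-hardness or from extension complexity. We instead differentiate the MDP at an instance where many items are tied, and study the polytopes that its states then describe.

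Our contributions are as follows.

- We determine the size of the smallest differentiable reformulation as an ordinary MDP, up to a constant in the exponent, for every $N$ and $m$ (Theorem 3). It is polynomial exactly when $m=O(\log N)$ or $N-m=O(1)$.
- We show that sorting the attraction probabilities once removes this barrier (Theorem 2). As a consequence, the click occupancy measures of a cascading MDP have an exact linear description of size $O(HSN^2m)$, where $S$ is the number of states and $H$ is the horizon (Corollary 1).
- We give an oracle with running time $O(N\log(2m))$, and prove that no algebraic computation tree is asymptotically faster (Theorem 1).
- For encodings that show the items one at a time, we prove an exponential lower bound that holds even for approximate values. Below that size, regret is linear (Theorem 4).

These results concern computation and reductions. They do not address the $\sqrt H$ gap in the regret bound of Du et al.

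## 2 Related Work

**Optimization in the cascade model.** Kveton et al. (2015) and Vial et al. (2022) study cascading bandits, where the best list consists of the $m$ most attractive items. The weighted problem appears in scheduling (Stadje, 1995) and economics (Chade and Smith, 2006), where greedy selection is shown to be optimal. Kempe and Mahdian (2008) and Aggarwal et al. (2008) give dynamic programs of the same form as BestPerm. Aggarwal et al. also obtain $O(N\log N+m^2\log^2N)$ time through convex hull queries. These are the best earlier bounds that we know, and both are at least quadratic for long lists. With item-dependent costs, the problem is NP-hard (Agnetis et al., 2025).

Our oracle uses the greedy step of Aggarwal et al. and the grouping idea of Chan (1996). It also stores a row of a dynamic program in a balanced tree, a device known from programming contests (e.g., Codeforces problem 573E).

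**Compact formulations.** Without a limit on list length, the achievable click probabilities form the polymatroid of Border (1991). Alaei et al. (2012) describe it compactly by passing a token along the items in an arbitrary order. Theorem 2 adds a budget to their construction. The token process can then adapt its spending to earlier outcomes, which a list cannot do. Our contribution is an order in which this adaptivity gains nothing. We also use color coding (Alon et al., 1995). Ben-Basat et al. (2016) study automata that accept exactly the repetition-free lists, and Theorem 4 is an approximate counterpart of their exponential lower bound.

**Lower bounds for dynamic programming.** Our search for a balanced gate follows the tradition of Jerrum and Snir (1982). Jukna and Seiwert (2019) show that greedy algorithms can be exponentially faster than pure dynamic programs. Hrubeš and Yehudayoff (2021) and Hertrich and Loho (2024) relate such models to extension complexity. The closest work is that of Hertrich and Stargalla (2026), who allow scalar multiplication gates and prove exponential bounds for bipartite matchings and directed spanning trees. Our polytope is a projection of a bipartite matching polytope, and their bound does not pass to projections. Indeed, the projection for $m=N$ has a polynomial-size circuit.

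## 3 Problem Formulation

A cascading MDP has $S$ states, horizon $H$, items $[N]$ with $N\ge2$, and a virtual item $\bot$ that stands for no click. In state $s$, the agent shows a list $A$ of at most $m$ distinct items, where $1\le m\le N$. Each item $a$ is attractive independently with probability $q(s,a)$. The user clicks the first attractive item, or $\bot$ if there is none. A click on $a$ pays $r(s,a)$ and draws the next state from $p(\cdot|s,a)$.

With $u_a=q(s,a)$ and $w_a=r(s,a)+p(\cdot|s,a)^\top V_{h+1}$, a Bellman backup computes $\mathrm{OPT}_m(u,w)=\max_{|A|\le m}f(A,u,w)$, where

$$
f(A,u,w)=\sum_{i=1}^{|A|}u_{A(i)}w_{A(i)}\prod_{j<i}(1-u_{A(j)})+w_\bot\prod_{j\le |A|}(1-u_{A(j)}).
$$

For $X\subseteq[N]$ and $v\in\mathbb R$, define

$$
g(X;v)=\mathbb E\max\big(\{v\}\cup\{w_a: a\in X\text{ is attractive}\}\big).
$$

No ordering of $X$ earns more than $g(X;w_\bot)$. This value is attained by listing the items of $X$ with weight above $w_\bot$ in descending order of weight. Hence

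$$
\mathrm{OPT}_m(u,w)=\max_{|X|\le m}g(X;w_\bot).\tag{1}
$$

**One-decision instances.** Any $u,w\in[0,1]^N$ with $w_\bot=0$ arise from a cascading MDP with three states and $H=2$. The initial state has attraction probabilities $u$ and pays nothing. A click on $a$ leads to a state of value $1$ with probability $w_a$. All other outcomes lead to a state of value $0$. Our lower bounds use such instances, so they hold even when the rewards are fixed and known.

**Reformulations.** Consider a finite acyclic MDP whose states and actions depend only on $(N,m)$. Terminal states have value $0$. Each state-action pair $e$ has a real expected reward $\mathsf r_e$ and a distribution $\mathsf p_e$ over later states. We call this MDP a *reformulation* if, on the domain $u\in(0,1)^N$, $w\in\mathbb R^{N+1}$,

1. all $\mathsf r_e$ and $\mathsf p_e$ are differentiable functions of $(u,w)$, and
2. the optimal value of the initial state is $\mathrm{OPT}_m(u,w)$.

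Its *size* is the number of state-action pairs, and $\mathrm{Size}(N,m)$ is the smallest possible size. An episodic MDP with $S'$ states, $A'$ actions and horizon $H'$ has size at most $S'A'H'$.

Some regularity is necessary, since otherwise a single action could pay $\mathrm{OPT}_m(u,w)$. Differentiability is a mild choice. For example, a transition that is sampled by a fixed rule from boundedly many click observations has a probability that is polynomial in $u$.

**The empty list.** We allow the empty list, while Du et al. do not. This matters only when all weights are below $w_\bot$, in which case their optimum is a single item. Theorems 1, 3 and 4 hold under either convention. The sizes in Theorem 2 and Corollary 1 grow by a factor of $N$ under theirs, because the MDP can begin by choosing the top item.

## 4 An Optimal Oracle for Cascading RL

In this section we subtract $w_\bot$ from all weights, and discard the items with $w_a\le0$ or $u_a=0$.

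### 4.1 A Threshold Property of the Dynamic Program

Number the items so that $0=w_0<w_1\le w_2\le\cdots$. Let $F_i[k]$ be the best value of a list of at most $k$ items from $[i]$, and let $\phi_i(v)=u_iw_i+(1-u_i)v$. Then $F_0[k]=F_i[0]=0$, and

$$
F_i[k]=\max\{F_{i-1}[k],\ \phi_i(F_{i-1}[k-1])\}.\tag{2}
$$

A nonnegative sequence $G$ is *log-convex* if $G[k]^2\le G[k-1]G[k+1]$ for all $k\ge1$.

**Lemma 1.** *For every $z\ge w_i$, the sequence $z-F_i[\cdot]$ is log-convex. Moreover, there is a threshold $k_i$ such that $\phi_i(F_{i-1}[k-1])\ge F_{i-1}[k]$ if and only if $k\ge k_i$.*

**Remark.** Row $i$ is thus obtained from row $i-1$ by shifting a suffix and applying one affine map to it. There is no need to visit all $m$ entries.

### 4.2 Oracle FastPerm

FastPerm distinguishes two cases.

1. If $m^3>N$, it sorts the items by weight and keeps the current row of (2) in a balanced search tree. For each item, it finds $k_i$ by binary search and updates the suffix lazily.
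2. If $m^3\le N$, sorting may be too expensive. FastPerm splits the points $(u_aw_a,u_a)$ into groups of at most $m^2$ and computes the convex hull of each group. It then selects items greedily, using extreme-point queries on these hulls.

**Theorem 1 (Complexity of the Oracle).** *FastPerm returns an optimal list and its value in $O(N\log(2m))$ arithmetic operations and comparisons. Every algebraic computation tree that computes $\mathrm{OPT}_m(u,w)$ has depth $\Omega(N\log(2m))$.*

Here a tree may use real constants, the four arithmetic operations and sign tests. For short lists, the lower bound comes from instances in which $m-1$ items are forced into the list. The competition for the last slot then tests whether $N-m+1$ given numbers all lie in $\{1,\dots,m\}$. The proofs are in Appendix A.

## 5 Reducing Cascading RL to Classic RL

### 5.1 The MDP Sweep

The MDP Sweep visits the items in the order $1,\dots,N$. A state $(i,k,j)$ records the next item $i$, the remaining budget $k$, and a *holder* $j\in\{\bot\}\cup[i-1]$. The initial state is $(1,m,\bot)$. For $i\le N$ there are two actions.

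- *Skip* moves to $(i+1,k,j)$.
- *Probe*, available if $k\ge1$, moves to $(i+1,k-1,i)$ with probability $u_i$, and to $(i+1,k-1,j)$ otherwise.

At $i=N+1$, the process pays $w_j$ and ends. Its size is $O(N^2m)$. Let $V^{\rm sw}$ be its optimal value, and let $\mathrm{sp}(w)$ be the difference between the largest and smallest weights, including $w_\bot$.

**Theorem 2 (Correctness of Sweep).** *If $u_1\le\dots\le u_N$, or if $m=N$, then $V^{\rm sw}=\mathrm{OPT}_m(u,w)$ for every $w$. More generally, if $\eta\ge0$ and $u_i\le u_l+\eta$ for all $i<l$, then*

$$
0\le V^{\rm sw}-\mathrm{OPT}_m(u,w)\le m\,\eta\,\mathrm{sp}(w).
$$

BestPerm sorts by $w$, so its order changes with the step, the rewards and the transitions. The order in Theorem 2 depends on none of these. One MDP therefore serves all objectives at once.

Define the *click occupancy measure* of a policy as the vector of probabilities, indexed by $(h,s,a)$, that $a$ is clicked in state $s$ at step $h$.

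**Corollary 1.** *The click occupancy measures of the randomized policies of a cascading MDP are exactly those of an ordinary acyclic MDP of size $O(HSN^2m)$. They form a linear projection of a polytope with $O(HSN^2m)$ variables and constraints.*

In particular, the optimal value under linear constraints on expected clicks is given by a linear program of polynomial size.

### 5.2 The Size of the Smallest Reformulation

When the order of the attraction probabilities is not supplied, the picture changes.

**Theorem 3 (Main Result).** *With absolute implied constants,*

$$
\log\mathrm{Size}(N,m)=
\begin{cases}
\Theta(\log N+m), & 1\le m\le N/2,\\[2pt]
\Theta\big(\log N+\log\binom Nm\big), & N/2<m\le N.
\end{cases}
$$

*The lower bound holds even if the reformulation is only required to work for $w\in(0,1)^N$ and $w_\bot=0$.*

Theorem 3 places no limit on the horizon of the reformulation, on its use of random transitions, or on the cost of evaluating its rewards. For $m\le N/2$, the naive action space of size up to $N^m$ can be compressed to $2^{O(m)}N\log N$, but the exponential dependence on $m$ remains. A generic guarantee that grows polynomially with MDP size therefore cannot recover the bounds of Du et al. through any reformulation.

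The two regimes are not symmetric. Choosing $\log N$ items to show has a polynomial reformulation, whereas choosing $\log N$ items to omit does not.

The proof, in Appendix B, has three steps. First, differentiation turns the MDP into a circuit that builds a polytope from Minkowski sums and convex hulls. Its vertices record which items are listed and where. Second, we trace each list back to a gate that either fixes many omitted items or controls a balanced share of them. Third, we show that one such gate serves few lists. The reason is that exchanging two items shifts all items between them, so the gate must control those items too.

## 6 Regret of Item-by-Item Reductions

Theorem 3 concerns exact values. For reductions that are executed in front of the user, we can also rule out approximation.

A *list generator* is a finite directed graph with a start node, in which some edges are labeled by items. The labels along every walk from the start node must form a valid list, and we say that the generator *produces* these lists. The nodes represent the states that an ordinary MDP passes through before a click. Unlabeled edges represent internal moves, which may be random.

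**Theorem 4.** *Let $1024\le m\le N$. Let $u_a=1/m$ for $a\le m$ and $u_a=0$ otherwise. For every list generator with at most $e^{m/1024}$ nodes, there is a one-decision instance with these attraction probabilities on which every produced list is suboptimal by at least $1/1400$. Any learner restricted to the produced lists has regret at least $K/1400$ in $K$ episodes.*

The exponent has the right order, because Appendix B.2 gives a generator with $e^{O(m)}\log N$ nodes that produces all lists. Theorem 4 holds even when $u$ is known and $m=N$. This does not contradict Theorem 2, since Sweep keeps probing after a success and so is only a planning device. The proof is in Appendix C.

## 7 Conclusion

The oracle of cascading RL can be accelerated to $\Theta(N\log(2m))$ and no further. An exact differentiable reformulation as an ordinary MDP has polynomial size only when $m=O(\log N)$ or $N-m=O(1)$. One sort of the attraction probabilities makes the size polynomial for every $m$. The constants in the exponents of Theorem 3 remain open, as does the smallest size of a linear program for Corollary 1.

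# Appendix

## A Proofs for Oracle FastPerm

### A.1 Proof of Lemma 1

We use induction on $i$. The sequence $z-F_0$ is constant, so it is log-convex.

Let $G=w_i-F_{i-1}$. It is nonnegative, nonincreasing and log-convex, and $G[0]>0$. The inequality in the lemma reads

$$
G[k]\ge(1-u_i)G[k-1].
$$

If $G[1]=0$, it holds for all $k\ge2$. Otherwise, log-convexity makes all terms positive and the ratios $G[k]/G[k-1]$ nondecreasing. These ratios eventually equal $1$. In both cases a threshold $k_i$ exists.

Now let $G'=w_i-F_i$. By (2), $G'[k]=G[k]$ for $k<k_i$, and $G'[k]=(1-u_i)G[k-1]$ for $k\ge k_i$. If $G'[1]=0$, then $G'=(w_i,0,0,\dots)$ is log-convex. Otherwise, the ratios of $G'$ are those of $G$ with $1-u_i$ inserted in its sorted position, so $G'$ is again log-convex.

Finally, adding a constant $c\ge0$ preserves log-convexity, because $G'[k-1]+G'[k+1]\ge2\sqrt{G'[k-1]G'[k+1]}\ge2G'[k]$. ∎

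### A.2 Proof of the Upper Bound in Theorem 1

**Case $m^3>N$.** Sorting takes $O(N\log N)=O(N\log m)$ time. Store the pairs $(F[k-1],F[k])$, for $k\in[m]$, by position in a balanced tree with lazy affine updates.

For item $i$, Lemma 1 lets us find $k_i$ in one descent, or detect that $k_i>m$. If $k_i\le m$, let $v=F[k_i-1]$. Apply $\phi_i$ to both entries of all pairs in positions at least $k_i$. Insert $(v,\phi_i(v))$ before these pairs, and delete the last pair. This produces row $i$ in $O(\log m)$ time.

To recover the list, start with budget $k=m$ and scan the items by descending weight. Take item $i$ if $k\ge k_i$, and decrease $k$ by one when doing so.

**Case $m^3\le N$.** By Lemma 5 in Appendix D, repeatedly adding an item of largest marginal gain solves (1). Let $X$ be the current set, with $|X|<m$. Let $Y$ be the largest attractive weight in $X$, or $0$ if there is none. The gain of $a\notin X$ is

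$$
u_a\,\mathbb E(w_a-Y)^+=\max_{y\in\{0\}\cup\{w_i:i\in X\}}\Big\{\Pr[Y\le y]\,u_aw_a-\mathbb E\big[Y\mathbb I\{Y\le y\}\big]\,u_a\Big\}.
$$

The best item is therefore found by maximizing at most $m$ linear functions over the remaining points $(u_aw_a,u_a)$. Their coefficients take $O(m)$ time if $X$ is kept sorted.

There are $O(N/m^2)$ groups, and their hulls take $O(N\log(2m))$ time to build. Each of the at most $m^2$ queries costs $O(\log(2m))$ per group. After each selection we rebuild one hull, at a total cost of $O(m^3\log(2m))$. All these costs are $O(N\log(2m))$. ∎

### A.3 Proof of the Lower Bound in Theorem 1

Set $w_\bot=0$. On the input with all $u_a=w_a=1/2$, raising any one weight changes the optimum. The tree must read every weight, so its depth is $\Omega(N)$. It remains to prove a bound of the form $cN\log m-CN$ with absolute constants $c,C>0$.

**Case $m>N/2$.** Give $m$ items attraction probability $1/2$ and the others $0$. For weights in $(0,1)$, the optimum is $\sum_k2^{-k}w_{(k)}$, where $w_{(k)}$ is the $k$-th largest of the $m$ relevant weights. This is a different linear function on each of $m!$ open cells.

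In each cell, some leaf is reached on a set of positive measure. The output of that leaf is a rational function, so it equals the linear function of the cell. There are thus at least $m!$ leaves, and the depth is at least $\log_3m!$.

**Case $2\le m\le N/2$.** Let $n=N-m+1$ and $t\in[1,m]^n$. Create the following items:

- an *anchor* with $(u,w)=\big(\frac1{j+1},\,j\big)$ for each $j\in[m-1]$;
- a *candidate* with $(u,w)=\big(\frac1{m^2t_i(t_i+1)},\,t_i\big)$ for each $i\in[n]$.

Dividing by $m$ puts the weights in $[0,1]$ and only rescales the optimum.

Let $Y$ be the largest attractive anchor weight, or $0$ if there is none. Then $\Pr[Y\le k]=\prod_{j=k+1}^{m-1}\frac j{j+1}=\frac{k+1}m$, so $Y$ is uniform on $\{0,\dots,m-1\}$.

Omitting an anchor lowers $\mathbb EY$ by at least $1/m$. Any $m$ candidates together add at most $1/(2m)$. An optimal set therefore consists of all anchors and one candidate, and

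$$
\mathrm{OPT}_m=\frac{m-1}2+\frac1{m^3}\max_{i\in[n]}\frac{\sum_{k=0}^{m-1}(t_i-k)^+}{t_i(t_i+1)}.
$$

The numerator is the piecewise linear interpolation of the strictly convex function $t(t+1)/2$ at the integers. Hence $\mathrm{OPT}_m=\frac{m-1}2+\frac1{2m^3}$ if and only if every $t_i$ is an integer.

With $O(N)$ extra steps, including the test $t\in[1,m]^n$, the tree decides membership in $\{1,\dots,m\}^n$. This set has $m^n$ components and $n>N/2$. Lemma 6 in Appendix D gives the required bound. ∎

## B Proofs for Reformulations

### B.1 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Draw the attraction of every item in advance. Given a list $A$, probe item $i$ exactly when it belongs to $A$ and precedes the current holder in $(A,\bot)$. This policy uses at most $m$ probes, and its final holder is the item clicked in $A$. Hence $V^{\rm sw}\ge\mathrm{OPT}_m$.

Under any policy, the final holder is either attractive or $\bot$. So $V^{\rm sw}\le g([N];w_\bot)$, which settles the case $m=N$.

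For the remaining claims, define

$$
W_{i,k}(v)=\max\{g(X;v):X\subseteq\{i,\dots,N\},\ |X|\le k\}.
$$

We show by backward induction on $i$ that the value of $(i,k,j)$ is at most $W_{i,k}(w_j)+k\eta\,\mathrm{sp}(w)$. This is clear at $i=N+1$ and for the skip action. For the probe action, it suffices to prove that, with $v=w_j$,

$$
u_iW_{i+1,k-1}(w_i)+(1-u_i)W_{i+1,k-1}(v)\le W_{i,k}(v)+\eta\,\mathrm{sp}(w).\tag{3}
$$

Let $X$ attain $W_{i+1,k-1}(v)$. Let $l$ be an item of largest weight in $\{i,\dots,N\}\setminus X$. This set contains $i$, so $w_l\ge w_i$. Also $u_l\ge u_i-\eta$, since $l\ge i$.

Put $v'=\max\{v,w_l\}$. Every item of $\{i,\dots,N\}$ outside $X$ has weight at most $v'$, so $W_{i+1,k-1}(w_i)\le g(X;v')$. Moreover, $0\le g(X;v')-g(X;v)\le\mathrm{sp}(w)$. The left side of (3) is therefore at most

$$
\begin{aligned}
u_i\,g(X;v')+(1-u_i)\,g(X;v)
&\le u_l\,g(X;v')+(1-u_l)\,g(X;v)+\eta\,\mathrm{sp}(w)\\
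&=g(X\cup\{l\};v)+\eta\,\mathrm{sp}(w).
\end{aligned}
$$

Since $|X\cup\{l\}|\le k$, this proves (3). By (1), $W_{1,m}(w_\bot)=\mathrm{OPT}_m$. ∎

*Proof of Corollary 1.* For every $(s,h)$, take a copy of Sweep with the items in ascending order of $q(s,\cdot)$. When it ends with holder $a$, count a click on $a$ and enter the copy for $(s',h+1)$, where $s'\sim p(\cdot|s,a)$.

Assign arbitrary real rewards to the triples $(h,s,a)$. By Theorem 2 and backward induction on $h$, the two MDPs have the same optimal value. Their polytopes of click occupancy measures thus have the same support function, so they are equal. The usual flow constraints of the ordinary MDP give the linear description. ∎

### B.2 Two Reformulations

**Short lists.** A uniformly random coloring $[N]\to[m]$ is injective on a given $m$-set with probability $m!/m^m\ge e^{-m}$. By a union bound, there are $\lceil e^mm\ln N\rceil+1$ colorings such that every $m$-set is colored injectively by one of them.

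The MDP first chooses one of these colorings, and then tracks the set of used colors. At any time, it may stop and receive $w_\bot$, or show an item $a$ of an unused color. Showing $a$ pays $u_aw_a$ in expectation and terminates with probability $u_a$. Every deterministic policy gives a list, and every list occurs. Hence

$$
\mathrm{Size}(N,m)=O\big((2e)^m\,mN\log N\big).\tag{4}
$$

The nonterminal states also form the list generator mentioned in Section 6.

**Long lists.** The MDP first chooses an $m$-set $X$, and then runs Sweep on $X$ with budget $m$. Since the budget covers all of $X$, Theorem 2 applies in any order and gives the value $g(X;w_\bot)$. By (1),

$$
\mathrm{Size}(N,m)=O\Big(\tbinom Nm m^3\Big).\tag{5}
$$

### B.3 From Reformulations to Circuits

A *circuit* is a sequence of polytopes, called gates, whose last element is the output. Each gate is one of the following, where $Q_1$ and $Q_2$ are earlier gates, called its inputs:

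- a single point;
- a Minkowski sum $Q_1+\lambda Q_2$ with $\lambda>0$;
- a hull $\mathrm{conv}(Q_1\cup Q_2)$.

For a list $A$ of exactly $\ell$ items from $[n]$, define $v_A=(x,y)\in\mathbb R^{2n}$ by

$$
(x_a,y_a)=\begin{cases}(1,2^{-j}),&a=A(j),\\(0,0),&a\notin A.\end{cases}
$$

Let $P_{n,\ell}$ be the convex hull of these points.

**Lemma 2 (Linearization).** *Suppose that a reformulation has size $M$, and that $1\le\ell\le m$ and $0\le n-\ell\le N-m$. Then $P_{n,\ell}$ has a circuit with at most $2M^2$ gates. In addition, $M\ge N$.*

*Proof.* Consider the base point with all $u_a=1/2$ and $w_\bot=0$, and with the following weights:

- $n$ *tied* items have weight $1/2$;
- $m-\ell$ items have weight $3/4$;
- all remaining items have weight $1/4$.

At this point, $f(A,u,w)=\sum_j2^{-j}w_{A(j)}$. The optimal lists consist of the items of weight $3/4$, followed by any list $A$ of $\ell$ tied items.

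For $\xi=(\alpha,\beta)\in\mathbb R^{2n}$, perturb the tied items along

$$
u_a=\tfrac12+t\,2^{m}\alpha_a,\qquad w_a=\tfrac12+t\,2^{m-\ell}\beta_a.
$$

A dot denotes the right derivative at $t=0$. For an optimal list with tied part $A$, the partial derivatives of its value in $u_{A(j)}$ and $w_{A(j)}$ are $2^{-m}$ and $2^{-(m-\ell)-j}$. Its value therefore has derivative $\langle\xi,v_A\rangle$.

The right derivative of a finite maximum is the largest right derivative among the maximizers. Hence the right derivative of $\mathrm{OPT}_m$ is $\max_A\langle\xi,v_A\rangle$, the support function of $P_{n,\ell}$.

Now let $V_s$ be the optimal value of state $s$ in the reformulation. By backward induction, the Bellman equation gives

$$
\dot V_s=\max_e\Big\{\dot{\mathsf r}_e+\sum_{s'}\dot{\mathsf p}_e(s')V_{s'}+\sum_{s'}\mathsf p_e(s')\dot V_{s'}\Big\}.
$$

Here $e$ ranges over the actions of $s$ that are optimal at the base point, and undotted quantities are evaluated there. By differentiability, the first two terms add up to $\langle\xi,\nu_e\rangle$ for a fixed vector $\nu_e$. Thus $\dot V_s$ is the support function of

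$$
Q_s=\mathrm{conv}\bigcup_e\Big(\nu_e+\sum_{s'}\mathsf p_e(s')Q_{s'}\Big),
$$

where $Q_s=\{0\}$ at terminal states. At the initial state, this polytope is $P_{n,\ell}$.

Each pair $e$ needs one point gate, at most $M-1$ sum gates and at most one hull gate. This gives at most $2M^2$ gates.

Finally, take $(n,\ell)=(N,m)$. The polytope $P_{N,m}$ lies in the span of the $M$ vectors $\nu_e$. Its $y$-projection spans $\mathbb R^N$: transpositions of items give all differences of coordinate vectors, and the coordinate sum is nonzero. Hence $M\ge N$. ∎

### B.4 A Lower Bound for Circuits

Fix integers $b\ge2$ and $d\ge1$. Let $n=bd$, $\ell=n-d$ and $P=P_{n,\ell}$. In this subsection, all lists have length $\ell$, and $D(A)$ is the set of the $d$ items that $A$ omits. Define

$$
\kappa(2)=\frac32,\qquad\kappa(b)=\frac{b}{8(1+\ln b)}\quad\text{for }b\ge3.
$$

Let $T_A$ be the cone generated by $P-v_A$. A polytope $Q$ *fits $A$ at $z\in Q$* if $Q-z\subseteq T_A$. In that case, every linear functional that is maximized over $P$ at $v_A$ is maximized over $Q$ at $z$. We use three consequences.

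- **(F1)** The point $z$ is a vertex of $Q$. Indeed, the points $v_A$ are distinct and have equal norms, so $\langle v_A,\cdot\rangle$ is negative on $T_A\setminus\{0\}$.
- **(F2)** We have $x_a(z)=\max_Qx_a$ for $a\in A$, and $x_a(z)=\min_Qx_a$ for $a\in D(A)$.
- **(F3)** If $a\in D(A)$ and $x_a$ is constant on $Q$, then so is $y_a$. This holds because $0\le y_a\le x_a$ on $T_A$.

Let $Z(Q)$ be the set of items $a$ for which $x_a$ is not constant on $Q$. A list $A$ is *balanced at $Q$* if $Q$ fits $A$ and

$$
d/3\le|Z(Q)\cap D(A)|\le2d/3.
$$

**Lemma 3 (Few Lists Are Balanced).** *For every polytope $Q$, a uniformly random list is balanced at $Q$ with probability at most $(n+1)\,\kappa(b)^{-d/3}$.*

*Proof.* Call an item *frozen* if both of its coordinates are constant on $Q$. By (F3), if $Q$ fits $A$, then an item of $D(A)$ is frozen exactly when it lies outside $Z(Q)$. Let $\theta$ be the fraction of frozen items. We may assume $0<\theta<1$, since otherwise no list is balanced.

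Generate the random list as follows. Order $[n]$ uniformly at random, and cut this order into consecutive blocks $B_1,\dots,B_d$ of length $b$. Then delete an independent uniform item $t_k$ from each block $B_k$. By symmetry, the resulting list $A(t)$ is uniform. In Steps 1 and 2, we fix the order and rename the items so that it is $1,\dots,n$.

**Step 1: the lists $A(t)$ form a face of $P$.** For a position $j$ with $(k-1)(b-1)<j\le k(b-1)$, put $\iota(j)=j+k-1$. The lists $A(t)$ are exactly those with $A(j)\in\{\iota(j),\iota(j)+1\}$ for all $j$.

Since $\iota$ is strictly increasing, we can choose $\tau_1>\dots>\tau_{n-1}$ with $\tau_{\iota(j)}=2^{-j}$. Take a convex piecewise linear function $L$ whose breakpoints are exactly these numbers. Let $L_a(\tau)=\alpha_a+\beta_a\tau$ be its $a$-th affine piece from the right. Then $L_a(\tau_i)\le L(\tau_i)$, with equality if and only if $a\in\{i,i+1\}$. For $\xi=(\alpha,\beta)$, we get

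$$
\langle\xi,v_A\rangle=\sum_jL_{A(j)}(2^{-j})\le\sum_jL(2^{-j}),
$$

with equality exactly for the lists $A(t)$.

In $A(t)$, an item $a\in B_k$ has position $a-k+1$ if $t_k>a$, and position $a-k$ if $t_k<a$. All points of this face therefore satisfy

$$
\sum_{i\in B_k}x_i=b-1,\qquad
y_a=2^{-(a-k+1)}\Big(x_a+\sum_{i\in B_k,\ i<a}(1-x_i)\Big)\quad(a\in B_k).\tag{6}
$$

**Step 2: an omission cannot move past a frozen item.** Suppose that $Q$ fits $A(t)$ at $z$ and $A(t')$ at $z'$. Let $\Delta=z'-z\in T_{A(t)}$. Both points maximize $\xi$ over $Q$, so $\langle\xi,\Delta\rangle=0$. Hence $\Delta$ is a nonnegative combination of vectors $v_{A(t'')}-v_{A(t)}$.

It follows that $\Delta$ satisfies the homogeneous form of (6). Since both coordinates of a frozen item vanish on $\Delta$,

$$
\sum_{i\in B_k}x_i(\Delta)=0,\qquad\sum_{i\in B_k,\ i<a}x_i(\Delta)=0\quad\text{for every frozen }a\in B_k.\tag{7}
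$$

Let $\rho_a=\max_Qx_a-\min_Qx_a$, and consider a block with $t_k\ne t'_k$. By (F2), on this block $x(\Delta)$ equals $\rho_{t_k}$ at $t_k$, equals $-\rho_{t'_k}$ at $t'_k$, and vanishes elsewhere. The first equation in (7) gives $\rho_{t_k}=\rho_{t'_k}$.

If this common value is zero, both items are frozen by (F3). If it is positive, neither is frozen, and the second equation in (7) shows that no frozen item lies between them.

Let $o_k$ be the number of frozen items in $B_k$. Let $R_k$ be the length of the longest run of consecutive unfrozen items in $B_k$. Suppose that some $A(t)$ is balanced, and let $I=\{k:t_k\text{ is not frozen}\}$. Then $d/3\le|I|\le2d/3$, and the fraction of vectors $t'$ for which $Q$ fits $A(t')$ is at most

$$
\prod_{k\in I}\frac{R_k}b\prod_{k\notin I}\frac{o_k}b.\tag{8}
$$

**Step 3: averaging over the order.** The pattern of frozen items is distributed as $n$ independent Bernoulli$(\theta)$ variables, conditioned on their sum being $\theta n$. This value is a mode of the sum, so it has probability at least $1/(n+1)$. We may thus use independent variables at the cost of a factor $n+1$.

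Let $b\ge3$. A union bound gives $\Pr[R_k\ge j]\le be^{-\theta j}$, so

$$
\mathbb ER_k\le\int_0^\infty\min\{1,be^{-\theta s}\}\,ds=\frac{1+\ln b}\theta.
$$

Sum (8) over the at most $2^d$ admissible sets $I$. Both $I$ and its complement have at least $d/3$ elements, and every factor is at most $1$. The expectation of the sum is therefore at most

$$
2^d\Big(\theta\cdot\frac{\mathbb ER_1}b\Big)^{d/3}\le\Big(\frac{8(1+\ln b)}b\Big)^{d/3}.
$$

Now let $b=2$, and let $n_j$ count the blocks with $j$ frozen items. A block with one frozen item contributes $1/2$ to (8). A balanced list can exist only if $n_0\le2d/3$ and $n_2\le2d/3$. So the balanced fraction is at most $2^{-n_1}\mathbb I\{n_0,n_2\le2d/3\}$.

This expression is symmetric in frozen and unfrozen items, so we may assume $\theta\le1/2$. It is at most $2^{-n_1}(2/3)^{n_0-2d/3}$, whose expectation is

$$
\Big[\big(\tfrac32\big)^{2/3}\Big(\tfrac23(1-\theta)^2+\theta(1-\theta)+\theta^2\Big)\Big]^d
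=\Big[\big(\tfrac32\big)^{2/3}\Big(\tfrac23-\tfrac{\theta(1-2\theta)}3\Big)\Big]^d
\le\big(\tfrac23\big)^{d/3}.\qquad∎
$$

**Lemma 4 (Circuit Lower Bound).** *Every circuit for $P$ has at least $\kappa(b)^{d/3}/(n+3)$ gates.*

*Proof.* Let the circuit have $\Gamma$ gates. Fix a list $A$, and write $\mu(Q)=|Z(Q)\cap D(A)|$. The output gate fits $A$ at $v_A$ and has $\mu=d$. We walk from it to a point gate, where $\mu=0$, through gates that fit $A$.

- Suppose that $Q=Q_1+\lambda Q_2$ fits $A$ at $z=z_1+\lambda z_2$. Then each $Q_i$ fits $A$ at $z_i$, and $Z(Q)=Z(Q_1)\cup Z(Q_2)$. We move to an input with $\mu(Q_i)\ge\mu(Q)/2$.
- Suppose that $Q=\mathrm{conv}(Q_1\cup Q_2)$ fits $A$ at $z$. By (F1), $z$ belongs to one of the inputs. We move to that input, which also fits $A$ at $z$.

Let $Q\to Q'$ be the first step with $\mu(Q')\le2d/3$. If $\mu(Q')\ge d/3$, then $A$ is balanced at $Q'$.

Otherwise $Q$ is a hull gate, and the set $E=(Z(Q)\setminus Z(Q'))\cap D(A)$ has more than $d/3$ elements. For $a\in Z(Q)\setminus Z(Q')$, the coordinate $x_a$ is constant on $Q'$. By (F2), $a$ belongs to $D(A)$ exactly when this constant equals $\min_Qx_a$. Hence $E$ is determined by the pair $(Q,Q')$ alone. A uniformly random list omits all of $E$ with probability at most $(d/n)^{|E|}\le b^{-d/3}$.

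Every list falls into one of these two cases, and there are at most $2\Gamma$ pairs $(Q,Q')$. By Lemma 3,

$$
1\le\Gamma(n+1)\,\kappa(b)^{-d/3}+2\Gamma\,b^{-d/3}.
$$

Since $\kappa(b)\le b$, the lemma follows. ∎

### B.5 Proof of Theorem 3

The upper bounds are (4) and (5).

For the lower bound, let $M$ be the size of a reformulation. Lemma 2 gives $M\ge N\ge2$, which settles the case $m=N$.

Suppose that $(b-1)d\le m$ and $d\le N-m$. Then $bd\le N$, and Lemmas 2 and 4 give

$$
\kappa(b)^{d/3}\le2M^2(N+3)\le5M^3\le M^6.
$$

Thus $\ln M\ge\frac d{18}\ln\kappa(b)$.

If $m\le N/2$, take $b=2$ and $d=m$. This gives $\ln M=\Omega(m)$.

If $N/2<m<N$, take $d=N-m$. Both $b=2$ and $b=\lfloor N/d\rfloor$ are admissible, and the better choice has $\ln\kappa(b)=\Omega(\ln(eN/d))$. Since $\ln\binom Nm\le d\ln(eN/d)$, we obtain $\ln M=\Omega\big(\ln\binom Nm\big)$.

Combining these bounds with $\ln M\ge\ln N$ proves the lower bound. Lemma 2 uses only points with $w\in(0,1)^N$ and $w_\bot=0$, which gives the last claim. ∎

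## C Proof of Theorem 4

Items outside $[m]$ are never clicked, so we erase them from all edge labels. For a node $s$, let $U_s$ be the set of items that appear on some walk from the start node to $s$.

Give each item of $[m]$ weight $1$ or $1/2$ by a fair coin, and call the items of weight $1$ *high*. We want two properties:

1. there are at least $7m/16$ high items;
2. every set $U_s$ with $|U_s|\le9m/16$ contains at most $5m/16$ high items.

By Hoeffding's inequality and a union bound, they fail with probability at most $e^{-m/128}+e^{m/1024}e^{-m/512}<1$. Fix weights that satisfy both.

Let $\gamma_j=\frac1m(1-\frac1m)^{j-1}$. For $j\le m$, we have $\gamma_j\ge\frac1{em}$ and $\gamma_j-\gamma_{j+1}\ge\frac1{em^2}$. The value of a list satisfies

$$
2f(A,u,w)=\sum_{j\le|A|}\gamma_j+\sum_{j:\,A(j)\text{ is high}}\gamma_j.\tag{9}
$$

Listing all $m$ items, with the high ones first, maximizes both sums.

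Let $A$ be a produced list. If $|A|\le15m/16$, the first sum in (9) is below its maximum by at least $1/(16e)$.

Otherwise, let $s$ be the node reached just after the first $\lfloor m/2\rfloor$ items of $A$. No later item of $A$ belongs to $U_s$, since joining the two walks at $s$ would repeat that item. There are more than $7m/16$ later items, so $|U_s|\le9m/16$. The first $\lfloor m/2\rfloor$ positions therefore hold at most $5m/16$ high items.

There are at least $m/32$ integers $j\in(5m/16,\,3m/8]$. For each of them, the optimal list has its $j$-th high item in position $j$. In $A$, the $j$-th high item is absent or lies beyond position $m/2$. Each such $j$ lowers the second sum by at least $\frac m8\cdot\frac1{em^2}$, and no other $j$ raises it. The total loss in (9) is at least $1/(256e)$.

In both cases, $\mathrm{OPT}_m-f(A,u,w)\ge1/(512e)>1/1400$. This loss is incurred in every episode of the one-decision instance. ∎

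## D Technical Lemmas

We use the following two published results.

**Lemma 5 (Theorem 3 of Aggarwal et al., 2008, in our notation).** *Suppose that all $u_a$ and $w_a$ are positive, and let $1\le j\le N$. Every maximizer of $g(\cdot;0)$ among sets of size $j-1$ is contained in a maximizer among sets of size $j$.*

**Lemma 6 (Ben-Or, 1983).** *There are absolute constants $c_1,c_2>0$ with the following property. If an algebraic computation tree decides membership in a set $W\subseteq\mathbb R^n$ with $\#W$ connected components, then its depth is at least $c_1\log\#W-c_2n$.*
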